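# Exact Limits on the Local Convergence Rate of Smooth Feedback Networks for Pisarenko's Harmonic Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mathew and Reddy computed Pisarenko's minimum eigenvector as the stable state of a feedback network. We determine how fast networks of this general kind can converge. We admit any smooth, time-invariant dynamics, with any number of neurons, that reads $q$ state-dependent linear functionals of the exact covariance matrix per step. An exponentially stable state must exist, and every such state must give the right answer. Speed is measured by the worst local convergence factor over these states.

For $P$ sinusoids whose powers have known dynamic ranges $\rho_{(1)}\ge\dots\ge\rho_{(P)}$, and for $P\le q<2P$, the best factor is exactly $(\sqrt\rho-1)/(\sqrt\rho+1)$ with $\rho=\rho_{(q-P+1)}$. For networks with real modes, which include those based on an energy gradient, it is exactly $(\rho-1)/(\rho+1)$. Neither value depends on the noise level or the spacing of the frequencies.

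For the minimum eigenvector of a general symmetric $N\times N$ matrix, the same formulas hold with $\rho$ replaced by the condition number of the problem, for every $q$ from $N-1$ to $N(N+1)/2-2$. One more readout brings the best factor down to zero.

## I. INTRODUCTION

The frequencies of $P$ real sinusoids in white noise are determined by the $N\times N$ covariance matrix of the data whenever $N\ge 2P+1$. This matrix is

$$R=\sigma^2I+\sum_{i=1}^P p_i\,T(\omega_i),\qquad T(\omega)=[\cos (k-l)\omega]_{k,l=1}^N, \tag{1.1}$$

where $p_i$ and $\omega_i$ are the power and frequency of the $i$th sinusoid and $\sigma^2$ is the noise variance. Pisarenko's harmonic retrieval (PHR) method [2] obtains the frequencies from an eigenvector for the smallest eigenvalue of $R$. Mathew and Reddy [1] computed this minimum eigenvector with a feedback network of sigmoidal neurons. With time-step $h$, their network is

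$$u(n+1)=u(n)-h\nabla J(w(n)),\qquad w_k=\tanh(u_k/2), \tag{1.2}$$

where $J(w)=w^TRw+\mu(w^Tw-1)^2$. They showed that all minimizers of $J$ are minimum eigenvectors when $2\mu$ exceeds the smallest eigenvalue, and they studied the choice of $h$ near a minimizer.

One may try to make (1.2) faster by changing the energy or the activation, by adding hidden neurons, or by giving up the energy altogether. One may also let the network measure more of $R$ than the product $Rw$, so that it can tune its gains or maintain a preconditioner. We ask how much these changes can gain.

Several lower bounds are known for related problems. Those of Nemirovsky and Yudin [4] for convex minimization, Simchowitz *et al.* [5] for eigenvectors, and Dereziński *et al.* [6] for linear systems count gradients or matrix-vector products. They require a large dimension and do not limit the asymptotic rate in a fixed dimension. Arjevani *et al.* [7] and Arjevani and Shamir [8] obtained bounds in fixed dimension for linear iterations. In [8] the coefficients are chosen without looking at the problem. Muehlebach and Jordan [9] treated smooth nonlinear gradient-based dynamics in continuous time by linearization. Ugrinovskii *et al.* [10] proved that Polyak's heavy-ball method [3] has the best worst-case factor on quadratics among multistep gradient methods with constant scalar coefficients.

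The results of [8]–[10] are the closest to ours. In each of them the algorithm sees only gradients, and the hard Hessians can be taken to be multiples of the identity. One further measurement, the trace, would identify such a Hessian.

In this paper, we allow arbitrary state-dependent linear measurements and arbitrary smooth processing, and we find the optimal local factor for every number of measurements. For a general symmetric matrix, the heavy-ball factor remains optimal until the network reads $N(N+1)/2-1$ numbers per step. For the PHR problem, each measurement beyond the first $P$ removes exactly one sinusoid's dynamic range from the bound.

Our proofs use a line of problems with a common solution together with Chebyshev's inequality, as in [8], and a dimension count of the kind standard in information-based complexity [11]. The new step is to show that a stable state itself supplies such a line, whatever the network measures, and that its Jacobian has the eigenvalue one at a known point of that line.

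Section II defines the networks and the two problems. Section III contains the lower bounds and the networks that attain them. Section IV compares these limits with (1.2), and Section V gives the conclusions.

## II. FORMULATION OF THE PROBLEM

A *network* has a state $x$ in a finite-dimensional smooth manifold, usually an open subset of $\mathbb R^m$, and evolves according to

$$x(n+1)=G(x(n),y(n)),\qquad y(n)=M(x(n))[R]. \tag{2.1}$$

For each $x$, $M(x)$ is a linear map from symmetric matrices to vectors. The output is $g(x)$. The maps $G$ and $M$ are continuously differentiable, and so is $g$ near the stable states defined below. We place no restriction on $m$ or on the cost of evaluating these maps.

At a fixed point $x$, the Jacobian of (2.1) is

$$A(x,R)=G_x+G_y\,\partial_x\big(M(x)[R]\big). \tag{2.2}$$

We call $x$ a *stable state* for $R$ if the spectral radius of $A(x,R)$ is less than one. This radius is the root-convergence factor of the iteration at $x$ [13].

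Let $\mathcal C$ be a class of matrices and let $a(R)$ be the required answer for $R\in\mathcal C$. We use four definitions.

1. The network *solves* $\mathcal C$ if each $R\in\mathcal C$ has a stable state, and $g(x)=a(R)$ at every stable state for $R$.
2. Its *factor* $\theta$ is the supremum of the spectral radius of (2.2) over all $R\in\mathcal C$ and all their stable states.
3. It has $q$ *readouts* if $\operatorname{rank}M(x)\le q$ at these states. The networks we construct satisfy this at all states.
4. It has *real modes* if (2.2) has only real eigenvalues at these states.

Any network of the form (1.2), with any smooth energy and any activations of positive slope, has real modes. Indeed, $I-A$ is the product of a symmetric matrix and a positive definite one. The same holds if the gradient is multiplied by a positive definite gain matrix that depends on $x$ and $y$. If the energy is affine in $R$ and there are $m$ neurons, the gradient takes at most $m$ readouts.

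We consider two classes.

*The PHR class $\mathcal P$.* This consists of the matrices (1.1), for a fixed $N\ge2P+1$, with $p_i\in[p_i^-,p_i^+]$, where $0<p_i^-<p_i^+$. The vector $(\sigma^2,\omega_1,\dots,\omega_P)$ ranges over any nonempty open set on which $\sigma^2>0$ and $0<\omega_1<\dots<\omega_P<\pi$. The answer is the vector of frequencies. The *dynamic ranges* are $\rho_i=p_i^+/p_i^-$, and $\rho_{(1)}\ge\dots\ge\rho_{(P)}$ is their decreasing rearrangement.

*The symmetric class $\mathcal S$.* Fix $N\ge2$, $\gamma>0$ and $\kappa>1$. This class consists of the symmetric matrices whose smallest eigenvalue $\lambda_1$ lies in a given nonempty set, possibly a single point, and whose other eigenvalues satisfy

$$\gamma\le\lambda_i-\lambda_1\le\kappa\gamma,\qquad i=2,\dots,N. \tag{2.3}$$

The answer is $ww^T$, where $w$ is a unit minimum eigenvector. We call $\kappa$ the condition number of the problem.

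Suppose that a network solves $\mathcal C$. Let $R(s)$ be a smooth curve in $\mathcal C$ with $R'(0)=V$, and let $x$ be a stable state for $R(0)$. By the implicit function theorem, $x$ continues to a differentiable family of fixed points. These are stable for small $s$, so their outputs are correct. Differentiating at $s=0$ gives

$$\frac{d}{ds}a(R(s))\Big|_{s=0}=Dg(x)\,(I-A)^{-1}G_y\,M(x)[V]. \tag{2.4}$$

## III. ANALYSIS OF THE CONVERGENCE FACTOR

We first prove two lemmas and then apply them to $\mathcal P$ and $\mathcal S$. Write $\varphi(s)=(s-1)/(s+1)$. For $\kappa>1$, put

$$\tau=\frac{1}{\varphi(\kappa)},\qquad \xi=\tau+\sqrt{\tau^2-1}=\frac1{\varphi(\sqrt\kappa)}.$$

Let $C_d$ be the Chebyshev polynomial of degree $d$. Chebyshev's inequality states that a real polynomial of degree at most $d$, bounded by one on $[-1,1]$, has modulus at most $C_d(\tau)\le\xi^d$ at $\tau$.

### A. Changes in R That a Stable State Cannot See

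The first lemma is an elementary counterpart of the subharmonicity of the spectral radius [12].

**Lemma 1:** Let $A(t)$ be a real $m\times m$ matrix whose entries are polynomials of degree at most $k$. Suppose that its eigenvalues lie in a compact set $Z$ for $-1\le t\le1$, and that one is an eigenvalue of $A(\tau)$. Then every real polynomial $F$ satisfies

$$|F(1)|\le\xi^{\,k\deg F}\max_Z|F|. \tag{3.1}$$

In particular, if $Z$ is the disc $|z|\le\theta$, then $\theta\ge\varphi(\sqrt\kappa)^k$. If $k=1$ and $Z=[-\theta,\theta]$, then $\theta\ge\varphi(\kappa)$.

*Proof:* The trace of $F(A(t))^n$ is a real polynomial in $t$ of degree at most $nk\deg F$. On $[-1,1]$ it is bounded by $m\max_Z|F|^n$. Hence

$$|\operatorname{tr}F(A(\tau))^n|\le m\,\big(\xi^{\,k\deg F}\max_Z|F|\big)^n .$$

For any matrix $B$, the spectral radius equals $\limsup_n|\operatorname{tr}B^n|^{1/n}$, because no poles cancel in $\sum_{n\ge0} z^n\operatorname{tr}B^n=\sum_\lambda(1-\lambda z)^{-1}$. Since $F(1)$ is an eigenvalue of $F(A(\tau))$, we obtain (3.1).

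The choice $F(z)=z$ gives the bound for the disc, and in particular $\theta>0$. For the interval, $F(z)=C_d(z/\theta)$ gives $C_d(1/\theta)\le\xi^d$ for all $d$. Now $C_d(s)\ge\frac12(s+\sqrt{s^2-1})^d$ for $s\ge1$, so $1/\theta\le\tau$. ∎

**Lemma 2:** Let a network solve $\mathcal C$ with factor $\theta$, and let $x$ be a stable state for $R_0\in\mathcal C$. Suppose that there are matrices $E$ and $V$ and a linear functional $\ell$ such that:

1. $M(x)[E]=0$, and $R_t=R_0+tE$ belongs to $\mathcal C$ for $|t|\le1$;
2. for $|t|\le1$, some smooth curve in $\mathcal C$ passes through $R_t$ with tangent $(\tau-t)V$, and the derivative of $\ell(a(R))$ along it at $R_t$ is one.

Then $\theta\ge\varphi(\sqrt\kappa)$. If the network has real modes, then $\theta\ge\varphi(\kappa)$.

*Proof:* We may assume $\theta<1$. The readout $y=M(x)[R_t]$ does not depend on $t$. Thus $x$ is a fixed point for every $R_t$, the matrices $G_x$ and $G_y$ in (2.2) are constant, and $A(t)=A(x,R_t)$ is affine in $t$.

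For $|t|\le1$ the spectral radius of $A(t)$ cannot lie in $(\theta,1)$, by the definition of $\theta$. It is continuous in $t$ and is at most $\theta$ at $t=0$. Hence it is at most $\theta$ throughout $[-1,1]$, and $x$ is a stable state for all these $R_t$.

Put $b=G_yM(x)[V]$ and $l^T=\ell\circ Dg(x)$. Applying (2.4) to the curves in condition 2, we get

$$1=(\tau-t)\,l^T(I-A(t))^{-1}b,\qquad |t|\le1 .$$

Therefore

$$\det(I-A(t))=(\tau-t)\,l^T\operatorname{adj}(I-A(t))\,b. \tag{3.2}$$

Both sides are polynomials in $t$, so (3.2) also holds at $t=\tau$. Thus one is an eigenvalue of $A(\tau)$, and Lemma 1 with $k=1$ completes the proof. ∎

Note that nothing is required of the network at $R_\tau$, or at any other matrix outside the class.

For the constructions we recall the classical tuning [3] of the polynomial

$$z^2-(1+\eta-h\nu)z+\eta,\qquad \nu\in[\nu^-,\nu^+],\quad \rho=\nu^+/\nu^-. \tag{3.3}$$

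- *Plain tuning:* $\eta=0$ and $h=2/(\nu^++\nu^-)$. The roots are real and have modulus at most $\varphi(\rho)$.
- *Momentum tuning:* $\eta=\varphi(\sqrt\rho)^2$ and $h=4/(\sqrt{\nu^+}+\sqrt{\nu^-})^2$. Then $(1-\sqrt\eta)^2\le h\nu\le(1+\sqrt\eta)^2$, so both roots have modulus $\varphi(\sqrt\rho)$.

### B. The Optimal Factor for the PHR Problem

**Theorem 1:** Consider networks with $q$ readouts that solve $\mathcal P$.

1. If $q<P$, there are none.
2. If $P\le q<2P$, their smallest factor is $\varphi\big(\sqrt{\rho_{(q-P+1)}}\big)$. Among those with real modes, it is $\varphi\big(\rho_{(q-P+1)}\big)$.
3. If $q\ge2P$, there is one with factor zero.

*Proof:*

*Lower bound:* Choose $R_0\in\mathcal P$ with each $p_i$ at the midpoint of its interval, and let $x$ be a stable state for $R_0$. Varying the noise variance, the powers and the frequencies at rates $(s,e,v)\in\mathbb R^{1+P+P}$ gives the tangent

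$$V(s,e,v)=sI+\sum_ie_iT(\omega_i)+\sum_ip_iv_iT'(\omega_i).$$

The kernel $\mathcal K$ of $(s,e,v)\mapsto M(x)[V(s,e,v)]$ has dimension at least $2P+1-q$. The left side of (2.4) is $v$, so $v=0$ on $\mathcal K$. Thus $\mathcal K$ lies in the $(P+1)$-dimensional space of pairs $(s,e)$, which forces $q\ge P$.

Let $q=P+j$ with $0\le j<P$. Then $\mathcal K$ has codimension at most $j$ in that space. It therefore contains a nonzero vector with $s=0$ and with $e$ supported on $j+1$ indices of largest dynamic range.

Put $d_i=(p_i^+-p_i^-)/2$. Scale $e$, changing its sign if necessary, so that $|e_i|\le d_i$ for all $i$ and $e_k=-d_k$ for some $k$. Then $\rho_k\ge\rho_{(j+1)}$, and $E=\sum_ie_iT(\omega_i)$ satisfies condition 1 of Lemma 2.

Take $\kappa=\rho_k$. The $k$th power in $R_t$ is then $d_k(\tau-t)$. Varying $\omega_k$ alone at unit rate gives the tangent $(\tau-t)\,d_kT'(\omega_k)$. So condition 2 holds with $V=d_kT'(\omega_k)$ and with $\ell$ the $k$th coordinate. Lemma 2 and the monotonicity of $\varphi$ give both lower bounds.

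*Construction:* Let $0\le j\le P$. We build networks with $P+j$ readouts. For a polynomial $f$, put $\langle f\rangle=\pi^{-1}\int_0^\pi f(\cos\omega)\,d\omega$. Define a linear functional $L_R$ on polynomials of degree at most $2P$ by $L_R(C_k)=R_{1,k+1}$. It is also linear in $R$. For $R\in\mathcal P$,

$$L_R(f)=\sigma^2\langle f\rangle+\sum_ip_if(c_i),\qquad c_i=\cos\omega_i .$$

Let $X=\{x\in\mathbb R^P:1>x_1>\dots>x_P>-1\}$ and $W_x(\zeta)=\prod_i(\zeta-x_i)$. We use the energy

$$J_0(x)=\frac{L_R(W_x^2)}{\langle W_x^2\rangle}=\sigma^2+\frac{\sum_ip_iW_x(c_i)^2}{\langle W_x^2\rangle}. \tag{3.4}$$

This is Pisarenko's Rayleigh quotient, written in terms of the roots. Its only global minimizer in $X$ is $c=(c_1,\dots,c_P)$. At $x=c$ we have $W_x(c_i)=0$ and $\partial W_x(c_i)/\partial x_k=-\delta_{ik}W_c'(c_i)$. Hence

$$\nabla^2J_0(c)=\operatorname{diag}\Big(\frac{p_i}{k_i(c)}\Big),\qquad k_i(x)=\frac{\langle W_x^2\rangle}{2W_x'(x_i)^2}>0. \tag{3.5}$$

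At every other stationary point the Hessian has a negative eigenvalue. To see this, note that the roots of $W_x$ are simple, so $(s,x)\mapsto sW_x$, $s>0$, is a local diffeomorphism into the polynomials of degree at most $P$. At a stationary point, $W_x$ is therefore an eigenvector of the form $L_R(f^2)$ relative to $\langle f^2\rangle$. If $x\ne c$, its eigenvalue exceeds $\sigma^2$, and the quotient has negative curvature in the direction $W_c$.

The network has state $(x(n),x(n-1))$, outputs $\arccos x_i$, and dynamics

$$x_i(n+1)=x_i(n)-h_i\,k_i(x(n))\,\partial_iJ_0(x(n))+\eta_i\,[x_i(n)-x_i(n-1)]. \tag{3.6}$$

The division by $W_x'(x_i)$ is borrowed from the Weierstrass iteration for polynomial roots. To keep $x$ in $X$, replace the increment $\Delta x$ by $\Delta x/(1+\|\Delta x\|^2/\delta(x)^2)$, where $\delta$ is smooth, positive, and smaller than the distance to the boundary of $X$. This changes neither the fixed points nor their Jacobians.

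The gradient of $J_0$ takes $P$ readouts. For each of $j$ indices $i$ of largest dynamic range, we take one more:

$$\hat p_i=L_R\Big(f_{x,i}-\frac{\langle f_{x,i}\rangle}{\langle W_x^2\rangle}W_x^2\Big),$$

where $f_{x,i}$ is the Lagrange polynomial with $f_{x,i}(x_k)=\delta_{ik}$. The argument of $L_R$ has mean zero, so $\hat p_i=p_i$ at $x=c$. For these indices set $\eta_i=0$ and $h_i=1/\psi_i(\hat p_i)$, where $\psi_i$ is a smooth positive function equal to the identity on $[p_i^-,p_i^+]$. For the remaining indices use the tuning of (3.3) for $[p_i^-,p_i^+]$, either plain for all of them or momentum for all of them.

The fixed points of (3.6) correspond to the stationary points of $J_0$. Since the gradient vanishes there, derivatives of the gains do not enter the Jacobian. Put $K=\operatorname{diag}(h_ik_i)$, $B=\operatorname{diag}(\eta_i)$ and $H=\nabla^2J_0$. The eigenvalues of the Jacobian are the numbers $z$ for which

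$$Q(z)=(z-1)K^{-1}(zI-B)+zH$$

is singular. For real $z$ this matrix is symmetric, and it is positive definite for large $z$. If $x\ne c$, then $Q(1)=H$ has a negative eigenvalue. Hence $Q(z)$ is singular for some $z>1$, and the fixed point is not stable.

At $x=c$, (3.5) shows that the modes decouple into the polynomials (3.3) with $\nu=p_i$. For the $j$ measured sinusoids, $h_ip_i=1$ and both roots vanish. The others have roots of modulus at most $\varphi(\sqrt{\rho_{(j+1)}})$ under momentum tuning, and real roots of modulus at most $\varphi(\rho_{(j+1)})$ under plain tuning. For $j=P$ all roots vanish. ∎

### C. The Optimal Factor for a General Symmetric Matrix

**Theorem 2:** Let $n_0=N(N+1)/2$, and consider networks with $q$ readouts that solve $\mathcal S$.

1. If $q<N-1$, there are none.
2. If $N-1\le q\le n_0-2$, their smallest factor is $\varphi(\sqrt\kappa)$. Among those with real modes, it is $\varphi(\kappa)$.
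3. If $q\ge n_0-1$, there is one with factor zero.

*Proof:*

*Lower bound:* Fix an admissible $\lambda_1$ and a unit vector $w$. Put $d=(\kappa-1)\gamma/2$, so that $d\tau$ is the midpoint of $[\gamma,\kappa\gamma]$. Let $x$ be a stable state for

$$R_0=\lambda_1I+d\tau(I-ww^T).$$

Consider pairs $(v,E)$ with $v\perp w$, $E$ symmetric and $Ew=0$. They form a space of dimension $n_0-1$. With $\Omega_v=vw^T-wv^T$, the curve $e^{s\Omega_v}(R_0+sE)e^{-s\Omega_v}$ lies in $\mathcal S$ for small $s$. Its tangent is $E-d\tau(vw^T+wv^T)$, and the derivative of the answer along it is $vw^T+wv^T$.

The pairs whose tangent is annihilated by $M(x)$ form a space of dimension at least $n_0-1-q$. By (2.4), they all have $v=0$. Hence $n_0-1-q\le N(N-1)/2$, that is, $q\ge N-1$.

If $q\le n_0-2$, we obtain $E\ne0$ with $Ew=0$ and $M(x)[E]=0$. Scale $E$, changing its sign if necessary, so that its spectral norm is $d$ and $Ev=-dv$ for a unit vector $v\perp w$. Condition 1 of Lemma 2 then holds.

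Since $(R_t-\lambda_1I)v=d(\tau-t)v$, the curve $e^{s\Omega_v}R_te^{-s\Omega_v}$ has tangent $-d(\tau-t)(vw^T+wv^T)$. So condition 2 holds with $V=-d(vw^T+wv^T)$ and $\ell(a)=v^Taw$. Lemma 2 gives both bounds.

*Construction:* We combine the power method with momentum [14] and a Rayleigh quotient shift. Take $h$ and $\eta$ from either tuning of (3.3) for $[\gamma,\kappa\gamma]$. The state is $(w,v)$ with $\|w\|=1$ and $\eta\,w^Tv<1$, and the output is $ww^T$. One step is

$$y=(I-ww^T)Rw,\qquad r=(1+\eta)w-hy-\eta v,\qquad (w,v)\leftarrow\frac{(r,w)}{\|r\|}. \tag{3.7}$$

This takes $N-1$ readouts. We have $w^Tr>\eta$, so $r\ne0$ and $\eta\,w^Tr/\|r\|^2<1$. Thus the state space is invariant.

At a fixed point, $r=sw$ with $s>\eta$, and $v=w/s$. It follows that $y=0$ and $(s-1)(s-\eta)=0$. Hence $v=w$, and $w$ is an eigenvector of $R$, say with eigenvalue $\lambda$.

Perturb this point by $\delta w\perp w$ and $\delta v=\delta v_\perp+\epsilon w$. To first order, one step gives

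$$\delta w\leftarrow[(1+\eta)I-h(R-\lambda I)]\,\delta w-\eta\,\delta v_\perp,\qquad \delta v_\perp\leftarrow\delta w,\qquad\epsilon\leftarrow\eta\epsilon .$$

The eigenvalues are $\eta$ and the roots of (3.3) with $\nu=\lambda_i-\lambda$, where $\lambda_i$ runs over the remaining eigenvalues of $R$. If $\lambda\neq\lambda_1$, some $\nu$ is negative. The polynomial is then negative at $z=1$ and has a root above one. If $\lambda=\lambda_1$, the two tunings give the two stated factors.

For part 3, let the state be a traceless symmetric matrix with $x(n+1)=R-(\operatorname{tr}R/N)I$. This takes $n_0-1$ readouts and has zero Jacobian. The output is the projector onto the minimum eigenvector of $x$, which is smooth wherever the smallest eigenvalue is simple. ∎

Three corollaries extend the lower bounds. In each, $q$ is in the range of part 2 of Theorem 1 or Theorem 2, and for $\mathcal P$ we put $\kappa=\rho_{(q-P+1)}$. The first shows that the slow modes are excited by changes in the data and are visible in the output.

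**Corollary 1:** Let a network with $q$ readouts solve $\mathcal P$ with factor below one. For each $n\ge1$ there are a matrix in $\mathcal P$, a stable state for it, and an index $k$ with the following property. If the network rests in that state and $\omega_k$ jumps by $s$, then after $n$ steps the error in the $k$th output is at least $\varphi(\sqrt\kappa)^n|s|-o(|s|)$ as $s\to0$.

*Proof:* Use the line $R_t$ from the proof of Theorem 1, with $\tau=1/\varphi(\rho_k)$, and the notation of Lemma 2. Differentiating $n$ steps of (2.1) shows that the error is $s\,F_n(t)+o(|s|)$, where

$$F_n(t)=1-(\tau-t)\sum_{i=0}^{n-1}l^TA(t)^ib .$$

This polynomial has degree at most $n$, and $F_n(\tau)=1$. By Chebyshev's inequality, $|F_n(t)|\ge\varphi(\sqrt{\rho_k})^n$ for some $t\in[-1,1]$. ∎

**Corollary 2:** Suppose that each step consists of $k$ successive smooth rounds $y_i=M_i(x,y_1,\dots,y_{i-1})[R]$, and that the maps $M_1,\dots,M_k$ have joint rank at most $q$ at each stable state. If the network solves the class, its factor is at least $\varphi(\sqrt\kappa)^k$.

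*Proof:* Adding to $R$ a matrix annihilated by all the $M_i$ leaves every $y_i$ unchanged, by induction on $i$. In (2.4), replace $G_yM(x)$ by the derivative of the whole step with respect to $R$. This derivative vanishes on the common kernel, so the dimension counts are unchanged. By the chain rule, $A(t)$ and $b$ are now polynomials in $t$ of degree at most $k$. Thus (3.2) is still a polynomial identity, and Lemma 1 applies. ∎

This covers explicit Runge–Kutta integration and periodic time-steps, as long as the joint rank stays in the stated range.

**Corollary 3:** Let an analog network $\dot x=G(x,M(x)[R])$ on an open subset of $\mathbb R^m$ have $q$ readouts and solve the class, where "stable" now means that all Jacobian eigenvalues have negative real part. Suppose that at all stable states these eigenvalues satisfy $\operatorname{Re}z\le-\alpha<0$ and $|z|\le\Lambda$. Then

$$\alpha\le4\Lambda\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

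If these eigenvalues are all real, then $\alpha\le\Lambda/\kappa$.

*Proof:* In the real case, Euler's method with $h=2/(\alpha+\Lambda)$ has the same stable states and factor at most $\varphi(\Lambda/\alpha)$. Hence $\Lambda/\alpha\ge\kappa$.

In general, take $h=\alpha/\Lambda^2$. This gives the same stable states and a factor below one, so the proof of Lemma 2 applies. In (3.1), let $F(1+hz)$ be the Taylor polynomial of degree $d$ of $\exp(dz/(4\Lambda))$. For $|z|\le\Lambda$ the remainder is at most $(e/4)^d\le e^{-d/4}$. Since $\alpha\le\Lambda$, we get $1\le2\xi^d\exp(-d\alpha/(4\Lambda))$. Now let $d\to\infty$. ∎

*Discussion:* These results concern smooth networks that come to rest at exponentially stable states, and the factor is a worst case over all such states. They do not apply to finite procedures such as the Lanczos method, or to a machine that cycles through the columns of $R$ and stores them. They also do not cover a continuum of equilibria, such as (1.2) has when $N>2P+1$.

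The lower bounds need no assumption of global convergence, and we claim none for the constructions. The gains $k_i$ in (3.6) grow as two frequencies approach each other, so a bound on the gains would change the problem.

## IV. COMPARISON WITH THE SIGMOIDAL NETWORK

Let $0<\lambda_1<2\mu$. By [1], the minimizers of $J$ are the minimum eigenvectors with $\|w\|^2=1-\lambda_1/(2\mu)$. At such a point, the Jacobian of (1.2) is $I-hSD$, where

$$S=R-\lambda_1I+4\mu ww^T,\qquad D=\operatorname{diag}(1-w_k^2),\qquad \frac{\lambda_1}{2\mu}I\preceq D\preceq I .$$

The eigenvalues of $S$ are $2(2\mu-\lambda_1)$ and $\lambda_i-\lambda_1$ for $i\ge2$.

*General symmetric matrices.* Suppose that $\lambda_1>0$ is known, and take $2\mu=\lambda_1+\gamma/2$. Apart from the two minimizers, the only stationary point is the origin, which is unstable. The eigenvalues of $SD$ lie between $\gamma\lambda_1/(2\mu)$ and $\kappa\gamma$. With plain tuning of $h$ for this interval, (1.2) solves $\mathcal S$ with factor at most

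$$\varphi\Big(\kappa\Big(1+\frac{\gamma}{2\lambda_1}\Big)\Big).$$

By Theorem 2, no network with real modes and at most $n_0-2$ readouts has a factor below $\varphi(\kappa)$. Thus, when $\gamma\ll\lambda_1$, the network of [1] is nearly optimal among all such networks, whatever their energy, activation or number of neurons.

*The PHR problem.* Let $N=2P+1$, and suppose that $|\omega_i-\omega_{i'}|=\Delta$ for some $i\ne i'$. For a real vector $v=(v_{-P},\dots,v_P)$, write $\hat v(\omega)=\sum_kv_ke^{\mathrm jk\omega}$. The vectors with $\hat v(\omega_l)=0$ for all $l\ne i$ form a space of dimension at least three. On this space,

$$v^T(R-\sigma^2I)v=p_i|\hat v(\omega_i)-\hat v(\omega_{i'})|^2\le p_i\Delta^2\,\frac{N(N^2-1)}{12}\,\|v\|^2 .$$

By the minimax principle and $D\preceq I$, the smallest eigenvalue $s_{\min}$ of $D^{1/2}SD^{1/2}$ is at most $p_i\Delta^2N(N^2-1)/12$. Some coordinate has $w_k^2\le1/N$, and the corresponding diagonal entry shows that the largest eigenvalue $s_{\max}$ is at least $(1-1/N)p_i$. Stability requires $hs_{\max}<2$. Hence, for every $h>0$ and $\mu>\sigma^2/2$, the spectral radius at a minimizer is at least

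$$1-\frac{2s_{\min}}{s_{\max}}\ge1-\frac{N^3\Delta^2}{4}.$$

So (1.2) becomes arbitrarily slow for close frequencies. Theorem 1 shows that $P$ readouts are enough to avoid this.

Table I evaluates the formulas of Theorem 1 for three sinusoids. The entries hold for every $N\ge7$, every noise level and every spacing of the frequencies.

**TABLE I.** Optimal factors for $P=3$ and dynamic ranges of 40, 20 and 10 dB

| Readouts $q$ | Networks with real modes | All networks |
|---|---|---|
| $\le2$ | none exists | none exists |
| 3 | 0.9998 | 0.9802 |
| 4 | 0.9802 | 0.8182 |
| 5 | 0.8182 | 0.5195 |
| $\ge6$ | 0 | 0 |

## V. CONCLUSIONS

We have found the best worst-case local convergence factor of smooth feedback networks whose exponentially stable states are all correct, for every number of linear readouts of the matrix. For a general symmetric matrix, giving up real modes replaces the condition number by its square root, and further readouts gain nothing until there are $N(N+1)/2-1$ of them. For Pisarenko's problem, the limit is set only by the uncertainty in the powers of the sinusoids, and each readout beyond the first $P$ removes the largest remaining dynamic range. The corresponding limits for bounded gains, for estimated covariances and for non-isolated equilibria remain to be determined.
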